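# Submodular Dispatching with Any Number of Vehicles: An Approximation Scheme for Dispatch Times of Bounded Width

Claude

*Autonomous unpublished manuscript*

In multi-vehicle submodular dispatching, orders with release times are grouped into batches and assigned to uncapacitated vehicles to minimize the makespan. We give a polynomial-time approximation scheme in which the number of vehicles is part of the input. It applies when there are a fixed number of vehicle types, whose dispatch times are given by bounded-width representations on a common hierarchy of the orders. This class contains all laminar concave functions, serial and parallel batching, family setups, routing on trees and outerplanar networks, and square-root models of same-day delivery. The proof rests on a structure theorem: at a small loss, every batch can be built from a bounded number of blocks, with a bounded number of blocks crossing each cut of the hierarchy. For setups described by a graph from a minor-closed class, we show that a scheme exists exactly when the class has bounded treewidth, unless P = NP.

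*Key words:* submodular; machine scheduling; same-day delivery; approximation scheme

## 1. Introduction

A delivery fleet or a bank of machines saves time by handling related orders together, but it cannot start a batch until all of the batch's orders have arrived. Erazo and Toriello (2024) capture this trade-off in one model, with a submodular function giving the duration of each batch. The model covers several lines of work in scheduling and same-day delivery (SDD), and they develop integer programs, lower bounds and heuristics for it.

Their work leaves open whether near-optimal schedules can be found in polynomial time. For arbitrary submodular functions they cannot. Even without release times, no algorithm making polynomially many value queries has ratio $o(\sqrt{n/\log n})$ on $n$ orders (Svitkina and Fleischer 2011). The functions used in applications have more structure, but to our knowledge approximation schemes exist only for individual cases, often without release times. We identify a structure these cases share and prove that it suffices for a polynomial-time approximation scheme (PTAS).

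### 1.1. Problem Definition and Applications

An instance of the Multi-Vehicle Submodular Dispatching Problem (MSMD) has orders $N=\{1,\dots,n\}$ with release times $r_i\ge0$, and $m$ vehicles. A vehicle with dispatch time function $f$ needs $f(S)$ time units for batch $S\subseteq N$. It handles one batch at a time and cannot start $S$ before $\max_{i\in S}r_i$. Batch sizes are unrestricted, and the objective is the time at which the last batch ends.

We study functions built on a binary tree whose leaves are the orders. Loads accumulate from the leaves toward the root, and each node charges for the loads passing through it. The *width* is the number of different loads that matter at any one node; Section 3 gives the definition. The following models have bounded width.

- **Laminar concave functions.** Here $f(S)=\sum_{F\in\mathcal F}g_F\big(\sum_{i\in S\cap F}\tau_i\big)$, where $\mathcal F$ is a laminar family, $\tau\ge0$, and each $g_F$ is concave and non-decreasing with $g_F(0)=0$. Special cases include serial batching, parallel batching, nested family setups, ordered norms, routing on trees, and the SDD function $a+b|S|+c\sqrt{|S|}$, possibly with one such term per zone.
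- **Routing.** Here $f(S)$ is the length of a shortest closed walk through a depot and $S$, in a planar network with the depot and all orders on one face.
- **Shared setups.** The orders are the edges of a graph of bounded treewidth, and a batch pays a setup time for each vertex it touches.
- **Mixed batching.** Any of the above may be combined with a fixed number of terms of the form $\max_{i\in S}\tau_i'$ or $g(\sum_{i\in S}\tau_i')$, with $g$ as above.

### 1.2. Contributions and Organization

1. We give a PTAS for MSMD with arbitrary release times and fleet size, for a fixed number of vehicle types represented with bounded width on a common hierarchy (Theorem 1).
2. We prove a structure theorem for near-optimal batchings under functions of bounded width (Theorem 2). It does not restrict the depth of the hierarchy or the range of the data.
3. Under the assumptions of Theorem 1, we serve at least the optimal reward within a given shift, or use at most the optimal number of identical vehicles, while exceeding the shift by a factor of $1+\varepsilon$ (Corollary 1).
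4. For shared setups on a minor-closed class of graphs, we show that bounded treewidth is the exact condition for a PTAS, unless P = NP (Theorem 4).

Section 2 reviews related work, and Section 3 defines width. Section 4 presents the scheme, Section 5 gives applications and limits, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Literature Review

### 2.1. Same-Day Delivery and Routing

Stroh, Erera, and Toriello (2022) use concave dispatch times for the tactical design of SDD systems. Erazo and Toriello (2025) study one vehicle with subadditive dispatch times and derive a 3/2 guarantee from a linear relaxation.

The closest work to ours is Becker and Paul (2019), who give a PTAS for minimum-makespan routing on trees without release times. We follow their plan of a structure theorem and a dynamic program, including their device of paying for a route's future cost in advance. Their structure theorem partitions the tree into clusters served by one or two vehicles. In our setting, the cost of adding an order depends on the receiving batch's load at every ancestor, so we need a different exchange argument. Paying for an extra copy of something that many routes use is related to the tour duplication of Jayaprakash and Salavatipour (2023).

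### 2.2. Machine Scheduling

Approximation schemes for identical machines go back to Hochbaum and Shmoys (1987), and to Hall and Shmoys (1989) with release times. Our rounding of time is of this standard kind. Schemes are also known for parallel batching with release times (Li, Li, and Zhang 2005), for family setups with delivery times on one machine (Woeginger 1998), and for family setups on identical machines without release times (Jansen and Land 2016, Jansen et al. 2022).

Angel, Morais, and Regnault (2022) treat jobs sharing data on a graph of bounded treewidth, with a fixed number of machines. Deng, Li, and Rabani (2023) give a logarithmic approximation for unrelated machines whose loads are symmetric norms. We know of no earlier PTAS for laminar concave functions or for bounded-treewidth setups when $m$ is part of the input, even without release times.

### 2.3. Submodular Optimization

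Without release times, MSMD is the submodular load balancing problem of Svitkina and Fleischer (2011). Laminar concave functions with unit weights are a basic class in discrete convex analysis (Murota 2003). We use the familiar decomposition of a concave cost into rent-or-buy terms (e.g. Goel and Estrin 2005).

We also use the following rounding theorem (Lenstra, Shmoys, and Tardos 1990, Shmoys and Tardos 1993). A fractional assignment of items to bins can be made integral, using only pairs in its support, so that each bin's load grows by at most the largest item size.

## 3. Model Formulation and Preliminaries

A *hierarchy* is a rooted binary tree with leaf set $N$. We write $N_v$ for the leaves below node $v$, and $u\succeq v$ if $u$ is $v$ or an ancestor of $v$.

A *representation* on a hierarchy has a finite set of *resources*. Resource $j$ has weights $w_{ji}\ge0$ for $i\in N$. It is either *additive*, with load $w_j(S)=\sum_{i\in S}w_{ji}$, or a *bottleneck*, with load $w_j(S)=\max_{i\in S}w_{ji}$; in both cases $w_j(\varnothing)=0$. Each node $v$ has a non-decreasing cost $g_{vj}$ with $g_{vj}(0)=0$. For additive resources this cost is concave, and it may jump at zero. The represented function is

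$$f(S)=\sum_v\sum_j g_{vj}\big(w_j(S\cap N_v)\big),$$

which is monotone and submodular. Resource $j$ is *active* at $v$ if $w_j(N_v)>0$ and $g_{uj}\not\equiv0$ for some $u\succeq v$. The *width* is the largest number of resources active at one node.

The representation is part of the input. Weights are rational, and bottleneck costs are given as tables of rationals. We assume each concave cost can be evaluated in polynomial time to any fixed relative accuracy.

PROPOSITION 1. *Laminar concave functions and the routing functions of Section 1.1 have width at most one. Shared setups on a graph of treewidth $t$ have width at most $2t+2$. Each mixed-batching term raises the width by at most one. For fixed $t$, these representations can be found in polynomial time.*

The proof is in Appendix A.1. From now on $\varepsilon\le1/20$ is fixed, and $1/\varepsilon$ is an integer. A function is in *normal form* if all resources are additive and

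$$f(S)=\sum_{e\in E}a_e\min\{1,\,w_e(S)/\theta_e\}.$$

Each *atom* $e=(v,j,s)\in E$ consists of a node, a resource and a level $s\in\{1,\dots,\ell\}$. It has price $a_e>0$, threshold $\theta_e=(1+\varepsilon)^s$ and load $w_e(S)=w_j(S\cap N_v)$. We write $a(X)$ for the total price of a set of atoms $X$.

PROPOSITION 2. *Given a representation of $f$, we can compute in polynomial time a function $\hat f$ in normal form, on the same hierarchy and with no larger width, such that*
$$f(S)/(1+\varepsilon)^3\le\hat f(S)\le(f(S)+\varepsilon)/(1+\varepsilon),\qquad S\subseteq N.$$

The proof is in Appendix A.2. The next result provides rounding grids that are nested along the hierarchy.

PROPOSITION 3. *Suppose each node $v$ has a continuous, non-decreasing, piecewise linear function $G_v:[0,z_v]\to[0,\omega]$ with $G_v(0)=0$. Suppose that whenever $v$ is a child of $u$, we have $z_v\le z_u$ and $G_v-G_u$ is non-decreasing on $[0,z_v]$. For any $\gamma>0$ there are sets $\Theta_v\subseteq[0,z_v]$, containing zero and of size at most $1+\omega/\gamma$, such that:*

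*(a) $\Theta_u\cap[0,z_v]\subseteq\Theta_v$ whenever $u\succeq v$.*

*(b) $G_v(x)-G_v(\lfloor x\rfloor_v)\le3\gamma$ for $x\in[0,z_v]$, where $\lfloor x\rfloor_v$ is the largest point of $\Theta_v$ not exceeding $x$.*

*The sets can be computed in time polynomial in the input size and $\omega/\gamma$.*

Proof: We work down from the root, keeping the $G_v$-values of $\Theta_v$ at least $\gamma$ apart. Start with $\{0\}$ at the root, and elsewhere with the points required by (a). These remain separated because $G_v-G_u$ is non-decreasing. For each multiple of $\gamma$ in the range of $G_v$, add its smallest preimage if doing so preserves separation. Separation gives the size bound.

If (b) failed, some multiple of $\gamma$ would exceed $G_v(\lfloor x\rfloor_v)$ by between $\gamma$ and $2\gamma$. Its preimage would lie between $\lfloor x\rfloor_v$ and $x$ and would have been added, a contradiction. ■

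## 4. The Approximation Scheme

Vehicles have the same *type* if they have the same dispatch time function.

THEOREM 1. *Fix positive integers $d$ and $h$. MSMD has a deterministic PTAS on instances with at most $h$ vehicle types whose functions are given by representations of width at most $d$ on a common hierarchy. Release times and the number of vehicles of each type are part of the input.*

### 4.1. Removing Release Times

We reduce MSMD to a *packing problem* with a fixed number $\kappa$ of batch *kinds*. Kind $k$ has a function $f_k$, a set of eligible orders, a count $n_k$ and a limit $L_k\le1$. A packing partitions $N$ into batches, at most $n_k$ of kind $k$, each containing only orders eligible for its kind. It is *feasible* if each batch $S$ of kind $k$ has $f_k(S)\le L_k$.

A *solver with error $\delta$* either fails or returns a packing that exceeds each limit by at most $\delta$. It may fail only if no feasible packing exists.

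PROPOSITION 4. *Given a target $T>0$, polynomially many calls to a solver with error $\varepsilon^2$ either produce a schedule of makespan at most $(1+5\varepsilon)T$ or show that the optimal makespan exceeds $T$. The calls use the vehicles' functions divided by $T$, and $\kappa$ depends only on $h$ and $\varepsilon$.*

Proof: Scale time so that $T=1$, let $q=1/\varepsilon$, and keep at most $n$ vehicles of each type. A *pattern* is a vector $(L_0,\dots,L_q)$ of multiples of $\varepsilon^2$ in $[0,1]$ with
$$\sum_{s'\ge s}L_{s'}\le1-s\varepsilon+(q+1)\varepsilon^2,\qquad s=0,\dots,q.$$
A vehicle following this pattern offers $q+1$ batches. Batch $s$ has limit $L_s$ and accepts orders with $r_i<(s+1)\varepsilon$. Its kind is determined by the vehicle's type, $s$ and $L_s$. We enumerate how many vehicles of each type follow each pattern, and call the solver on each choice.

Suppose a schedule has makespan at most one. On each vehicle, merge the batches that start in $[s\varepsilon,(s+1)\varepsilon)$. By subadditivity, the merged batches with index at least $s$ take at most $1-s\varepsilon$ in total. Rounding their durations up gives a pattern, so some call succeeds.

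Conversely, take a returned packing. Each vehicle starts batch $s$ at time $(s+1)\varepsilon$ or upon its previous return, whichever is later. It finishes by $1+\varepsilon+2(q+1)\varepsilon^2\le1+5\varepsilon$. ■

### 4.2. Structure of Near-Optimal Batches

A dynamic program over the hierarchy can store a constant number of batches accurately and must round the others. If a batch collects small orders in many places, its rounding errors accumulate. The next theorem removes this difficulty. A set of orders *crosses* node $v$ if it meets both $N_v$ and $N\setminus N_v$.

THEOREM 2. *There is a computable constant $C=C(d,\varepsilon)$ with the following property. Let $f$ be in normal form with width at most $d$, and let $(S_b)_{b\in B}$ be disjoint batches with $f(S_b)\le1$. Their orders can be partitioned into blocks, and the blocks into new batches $(S'_b)_{b\in B}$, so that:*

*(a) $f(S'_b)\le f(S_b)+13\varepsilon$ for every $b$.*

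*(b) Each new batch consists of at most $C$ blocks.*

*(c) Each node is crossed by at most $C$ blocks.*

The proof is in Appendix B. We view each atom as something a batch either buys outright or rents in proportion to its load. Each batch retains a *core* of bought atoms, and at each node it receives a *label* describing the relevant part of that core. An atom is *popular* for a label if many batches with that label buy it, so one extra copy costs each of them very little.

The key step shows that, at any node, all but a bounded number of batches can rent their unpopular atoms above that node at almost no cost. The reason is that each batch already rents the unpopular atoms of many other batches. We can therefore detach most small orders, pool them by label, and cut each pool into blocks.

### 4.3. Dynamic Program

THEOREM 3. *For fixed $d$, $\kappa$ and $\varepsilon$, the packing problem has a polynomial-time solver with error $22\varepsilon$ when all functions are represented with width at most $d$ on a common hierarchy.*

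The proof is in Appendix C.

Proof of Theorem 1: Let $T_0$ be the maximum, over orders $i$, of $r_i$ plus the shortest time in which some vehicle can dispatch $\{i\}$. The optimal makespan is at least $T_0$, and singleton batches achieve at most $(n+1)T_0$. This settles the case $T_0=0$.

Otherwise, cover this range by targets in geometric progression with ratio $1+\varepsilon$. Apply Proposition 4 to each, using Theorem 3 with parameter $\varepsilon^2/22$. The smallest successful target gives a schedule within a factor $(1+\varepsilon)(1+5\varepsilon)$ of optimal. ■

## 5. Applications and Limits

### 5.1. Tactical Design for SDD

Erazo and Toriello (2024) use integer programming to find how many orders a fleet can serve within a shift. Our scheme also applies to such questions.

COROLLARY 1. *Under the assumptions of Theorem 1, and given a shift length $T>0$, each of the following can be found in polynomial time, with makespan at most $(1+\varepsilon)T$:*

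*(a) Given non-negative order rewards, a schedule for a subset of the orders that earns at least as much as any schedule of makespan at most $T$.*

*(b) For identical vehicles, if some fleet can finish by $T$, a schedule that uses no more vehicles than the smallest such fleet.*

Proof: For (a), note that Theorem 2 does not require the batches to cover $N$. In Appendix C, allow each leaf to omit its order, and retain a partial packing of largest reward for each state. Return the best result over all pattern choices. For (b), apply Proposition 4 with $m=1,2,\dots,n$ and stop at the first success. In both cases, rescale $\varepsilon$. ■

### 5.2. A Dichotomy for Shared Setups

Unless P = NP, Theorem 1 cannot be improved to a fully polynomial scheme, because it includes scheduling on identical machines. Nor can the number of types be unrestricted, because unrelated machines admit no ratio below 3/2 (Lenstra, Shmoys, and Tardos 1990). For shared setups, we can locate the boundary exactly.

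THEOREM 4. *Let $\mathcal G$ be a minor-closed class of graphs. Consider MSMD with identical vehicles, where the orders are the edges of a graph in $\mathcal G$ and $f(S)$ is the total setup time of the vertices touched by $S$. If $\mathcal G$ has bounded treewidth, the problem has a PTAS. Otherwise, it is NP-hard to approximate within any factor below $10/9$, even with all release times zero.*

The proof is in Appendix D.

## 6. Conclusions

A single approximation scheme covers dispatch times given by bounded-width representations, for any release times and any number of vehicles of a few types. The result concerns approximability: the degree of the polynomial is far too large for direct use, and we report no computations.

It remains open whether that degree can be made independent of $\varepsilon$. Batch capacities are another open direction, since they prevent the merging of batches used in Proposition 4.

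## References

Angel E, Morais S, Regnault D, 2022 *A bi-criteria FPTAS for scheduling with memory constraints on graphs with bounded tree-width*. Proceedings of Euro-Par.

Becker A, Paul A, 2019 *A framework for vehicle routing approximation schemes in trees*. arXiv:1807.04308.

Bodlaender HL, 1996 *A linear-time algorithm for finding tree-decompositions of small treewidth*. SIAM Journal on Computing 25.

Chepoi V, Fichet B, 1998 *A note on circular decomposable metrics*. Geometriae Dedicata 69.

Deng S, Li J, Rabani Y, 2023 *Generalized unrelated machine scheduling problem*. Proceedings of SODA; arXiv:2202.06292.

Dyer ME, Frieze AM, 1986 *Planar 3DM is NP-complete*. Journal of Algorithms 7.

Erazo I, Toriello A, 2024 *Submodular dispatching with multiple vehicles*. Preprint, Optimization Online.

Erazo I, Toriello A, 2025 *Optimizing the trade-off between batching and waiting: Subadditive dispatching*. Operations Research, doi:10.1287/opre.2022.0327.

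Goel A, Estrin D, 2005 *Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk*. Algorithmica 43.

Hall LA, Shmoys DB, 1989 *Approximation schemes for constrained scheduling problems*. Proceedings of FOCS.

Hochbaum DS, Shmoys DB, 1987 *Using dual approximation algorithms for scheduling problems: Theoretical and practical results*. Journal of the ACM 34.

Jansen K, Klein KM, Maack M, Rau M, 2022 *Empowering the configuration-IP: New PTAS results for scheduling with setup times*. Mathematical Programming; arXiv:1801.06460.

Jansen K, Land F, 2016 *Non-preemptive scheduling with setup times: A PTAS*. Proceedings of Euro-Par.

Jayaprakash A, Salavatipour MR, 2023 *Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension*. ACM Transactions on Algorithms 19.

Kalmanson K, 1975 *Edgeconvex circuits and the traveling salesman problem*. Canadian Journal of Mathematics 27.

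Lenstra JK, Shmoys DB, Tardos É, 1990 *Approximation algorithms for scheduling unrelated parallel machines*. Mathematical Programming 46.

Li S, Li G, Zhang S, 2005 *Minimizing makespan with release times on identical parallel batching machines*. Discrete Applied Mathematics 148.

Murota K, 2003 *Discrete Convex Analysis* (SIAM).

Robertson N, Seymour PD, 1986 *Graph minors. V. Excluding a planar graph*. Journal of Combinatorial Theory, Series B 41.

Robertson N, Seymour PD, 1991 *Graph minors. X. Obstructions to tree-decomposition*. Journal of Combinatorial Theory, Series B 52.

Shmoys DB, Tardos É, 1993 *An approximation algorithm for the generalized assignment problem*. Mathematical Programming 62.

Stroh AM, Erera AL, Toriello A, 2022 *Tactical design of same-day delivery systems*. Management Science 68.

Svitkina Z, Fleischer L, 2011 *Submodular approximation: Sampling-based algorithms and lower bounds*. SIAM Journal on Computing 40.

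Woeginger GJ, 1998 *A polynomial-time approximation scheme for single-machine sequencing with delivery times and sequence-independent batch set-up times*. Journal of Scheduling 1.

## Appendix A: Proofs for the Preliminaries

### A.1. Proof of Proposition 1

**Laminar concave functions.** Extend the family to a hierarchy and use one additive resource with weights $\tau$. A family setup, or the round trip along an edge of a tree network, is a cost that jumps at zero.

For an ordered norm with coefficients $\lambda_1\ge\dots\ge\lambda_n\ge0$, relabel so that $\tau_1\ge\dots\ge\tau_n\ge\tau_{n+1}=0$. The norm of batch $S$ is $\sum_k(\tau_k-\tau_{k+1})\phi(|S\cap[1,k]|)$, where $\phi(c)=\lambda_1+\dots+\lambda_c$ is concave. Parallel batching is the case $\lambda=(1,0,\dots,0)$.

**Routing.** Number the orders around the face, give the depot both numbers $0$ and $n+1$, and let $\delta$ be the shortest-path distance. Shortest paths with interleaved ends intersect, so $\delta$ satisfies Kalmanson's inequalities. Every batch is therefore optimally visited in increasing order (Kalmanson 1975), and
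$$\alpha_{pq}:=\delta(p-1,q)+\delta(p,q+1)-\delta(p,q)-\delta(p-1,q+1)\ge0,\qquad1\le p\le q\le n.$$
This is the usual circular decomposition (Chepoi and Fichet 1998). By telescoping,
$$\sum_{i<p\le q<k}\alpha_{pq}=\sum_{c=i}^{k-1}\delta(c,c+1)-\delta(i,k).$$
Take this identity for $(i,k)=(0,n+1)$, and subtract it for each pair of consecutive stops. This shows that $f(S)$ is the sum of $\alpha_{pq}$ over the intervals $[p,q]$ meeting $S$.

Now use the hierarchy with a node for each prefix $[1,q]$, and one bottleneck resource in which order $i$ has weight $i$. Give that node the cost $x\mapsto\sum_{p\le\min\{x,q\}}\alpha_{pq}$.

**Shared setups.** The edges of a graph of treewidth $t$ have a hierarchy in which, for each $v$, at most $t+1$ vertices touch both $N_v$ and its complement (Robertson and Seymour 1991). For fixed $t$ it can be found in polynomial time (Bodlaender 1996).

Give each vertex a resource with unit weights on its edges, and charge its setup at their lowest common ancestor. If the resource is active at an internal node, its edges cross one of that node's two children. At most two resources are active at a leaf.

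**Mixed batching.** Add one resource per term, with a cost only at the root. ■

### A.2. Proof of Proposition 2

Consider a bottleneck resource $j$ with distinct positive weights $x_1<\dots<x_p$, and set $x_0=0$. Make it additive, replace weight $x_c$ by $\Omega^c$, and replace $g_{vj}$ by
$$y\mapsto\sum_{c=1}^p\big(g_{vj}(x_c)-g_{vj}(x_{c-1})\big)\min\{1,y/\Omega^c\}.$$
If the old load was $x_c>0$, the new load lies in $[\Omega^c,n\Omega^c]$. The cost therefore does not decrease, and it grows by at most $n\,g_{vj}(x_p)/\Omega$. An integer $\Omega$ of polynomial bit length makes the total increase at most $\varepsilon$.

Next, rescale each resource so that all positive loads lie in $[1+\varepsilon,(1+\varepsilon)^\ell]$, with $\ell$ polynomial. For each cost $g$, compute lower estimates of the values $g((1+\varepsilon)^s)$ that are accurate within a factor $1+\varepsilon$. Let $\bar g$ be the least non-decreasing concave function that vanishes at zero and dominates these estimates.

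By concavity, $\bar g\le g\le(1+\varepsilon)^2\bar g$ at every possible load. The function $\bar g$ is eventually constant and has breakpoints only at the thresholds, so it is a sum of atoms. Dividing all prices by $1+\varepsilon$ gives $\hat f$. ■

## Appendix B: Proof of the Structure Theorem

We may assume all batches are non-empty. We use the following constants, which depend only on $d$ and $\varepsilon$:
$$\eta=\frac{\varepsilon^2}{d},\qquad\omega=1+\frac1\varepsilon,\qquad D=d\Big\lceil2+\log_{1+\varepsilon}\frac1{\varepsilon\eta^2}\Big\rceil,\qquad\gamma=\frac{\eta^2}{4D},$$
$$K=d(1+\omega/\gamma)^2,\qquad H=2^{K/\eta},\qquad\mu=H/\varepsilon.$$

Let $U_v$ be the set of atoms at nodes $u\succeq v$. For $X\subseteq E$, let $\sigma_{vj}(X)$ be the sum of $a_e/\theta_e$ over the atoms of resource $j$ in $X\cap U_v$. The *rent* of order $i$, when the atoms in $X$ are bought, is
$$t_i(X)=\sum_{e\notin X}a_ew_e(\{i\})/\theta_e=\sum_jw_{ji}\,\sigma_{ij}(E\setminus X).$$
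Let $Z_b=\{e:w_e(S_b)\ge\theta_e\}$ be the atoms that batch $b$ buys. Then
$$f(S_b)=a(Z_b)+\sum_{i\in S_b}t_i(Z_b)\le1.\tag{1}$$

### B.1. Landmarks

The *rectangle* $Q(v,j,s)$, with *corner* $v$, consists of the atoms in $U_v$ of resource $j$ and level at most $s$. If $w_j(N_v)>0$, let $z_{vj}$ be the largest $s\in\{0,\dots,\ell\}$ with $a(Q(v,j,s))\le\omega$. Otherwise let $z_{vj}=0$. Note that $z_{vj}\le z_{uj}$ for $u\succeq v$.

LEMMA 1. *There is a set of triples $(u,j,s)$, called landmarks, for which the sets*
$$\mathcal L_v=\{\text{landmarks }(u,j,s):u\succeq v,\ s\le z_{vj}\}$$
*have the following properties.*

*(a) $|\mathcal L_v|\le K$.*

*(b) The nodes $v$ whose set $\mathcal L_v$ contains a given landmark form a connected subtree.*

*(c) Let $u\succeq v$ and $s\le z_{vj}$. Then either $a(Q(u,j,s))\le4\gamma$, or some $(u',j,s')\in\mathcal L_v$ with $u'\succeq u$ and $s'\le s$ satisfies $a(Q(u,j,s)\setminus Q(u',j,s'))\le4\gamma$.*

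Proof: For each $j$, apply Proposition 3 to the linear interpolations of $s\mapsto a(Q(v,j,s))$ on $[0,z_{vj}]$. Round the positive grid points up to integers, and call the resulting set $\Sigma_{vj}$. These sets retain the nesting property, and $\Sigma_{vj}$ is empty unless $j$ is active at $v$.

For $s\in\Sigma_{uj}$, declare $(u,j,s)$ a landmark unless $u$ has a parent $p$ with $s\in\Sigma_{pj}$ and
$$\lfloor a(Q(p,j,s))/\gamma\rfloor=\lfloor a(Q(u,j,s))/\gamma\rfloor.$$

If $(u,j,s)\in\mathcal L_v$, nesting puts $s$ in the grid of every node from $u$ down to $v$. There are thus at most $d\omega/\gamma$ choices of $(j,s)$. For each choice, the landmarks have distinct values of the floor above, which leaves at most $1+\omega/\gamma$ of them. This proves (a). Part (b) follows from the monotonicity of $z_{vj}$.

For (c), lower $s$ to the nearest $s'\in\Sigma_{uj}\cup\{0\}$, losing price at most $3\gamma$. If $s'>0$, move up from $u$ to the first landmark with this resource and level, losing less than $\gamma$. ■

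### B.2. Cores and Labels

Fix $i\in S_b$. For each resource $j$ active at leaf $i$, let $\rho=\sigma_{ij}(E\setminus Z_b)$. Put an atom $e\in U_i$ of this resource in the set $R_i$ if
$$\theta_e\rho\le\eta^2,\qquad\text{or}\qquad\theta_e\rho\le1/\varepsilon\ \text{ and }\ e\in Z_b.$$

LEMMA 2. *We have $t_i(R_i\cap Z_b)\le(1+\varepsilon)t_i(Z_b)$ and $a(R_i\setminus Z_b)\le d\eta^2$. Moreover, $R_i$ is a union of at most $D$ rectangles $Q(u,j,s)$ with $u\succeq i$, $j$ active at $i$, and $s\le z_{ij}$.*

Proof: Consider one resource $j$. If $\rho=0$, all its atoms in $U_i$ belong to both $Z_b$ and $R_i$, and they form one rectangle of price at most one.

Suppose $\rho>0$. The atoms of $Z_b\cap U_i$ left out of $R_i$ have $1/\theta_e<\varepsilon\rho$ and total price at most one. They add at most $\varepsilon\rho w_{ji}$ to the rent. The atoms of $R_i\setminus Z_b$ have $a_e\le(\eta^2/\rho)(a_e/\theta_e)$, so their total price is at most $\eta^2$.

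The levels with $(1+\varepsilon)^s\rho\le\eta^2$ form one rectangle with corner $i$. For each other level with $(1+\varepsilon)^s\rho\le1/\varepsilon$, let $u$ be the lowest ancestor of $i$ with $w_j(S_b\cap N_u)\ge(1+\varepsilon)^s$, if one exists. Then $Q(u,j,s)\subseteq R_i$, and this rectangle contains all of $R_i$'s atoms of that resource and level. This gives at most $D/d$ rectangles. Finally, every level used satisfies
$$a(Q(i,j,s))\le a(Z_b)+(1+\varepsilon)^s\rho\le\omega.\qquad■$$

We build the *core* $Y_b$ greedily, starting from the empty set. While some $i\in S_b$ has $a((R_i\cap Z_b)\setminus Y_b)>\eta$, add $R_i$ to $Y_b$ and call $i$ an *anchor*. By (1) there are at most $1/\eta$ anchors. Hence $Y_b$ is a union of at most $D/\eta$ *core rectangles*, and
$$a(Y_b\setminus Z_b)\le d\eta=\varepsilon^2.\tag{2}$$

Let $T_b$ be the subtree of nodes $v$ with $S_b\cap N_v\ne\varnothing$. For $v\in T_b$, the *label* $\Lambda_b(v)$ is the set of landmarks $(u,j,s)\in\mathcal L_v$ such that some core rectangle $Q(u',j,s')$ of $b$ has $u\succeq u'$ and $s\le s'$. We write $Q(\Lambda)$ for the union of the rectangles of a label's landmarks. Thus $Q(\Lambda_b(v))\subseteq Y_b$.

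Every landmark in a label of $b$ belongs to $\mathcal L_i$ for an anchor $i$, so there are at most $K/\eta$ such landmarks. Batch $b$ therefore has at most $H$ distinct labels. By Lemma 1(b), its label changes at most $2K/\eta$ times along any path to the root.

Labels capture almost everything an order needs above a node. For $i\in S_b\cap N_v$,
$$a\big((R_i\cap Z_b\cap U_v)\setminus Q(\Lambda_b(v))\big)\le2\eta.\tag{3}$$
Indeed, the part outside $Y_b$ has price at most $\eta$. Atoms of $R_i$ with resource $j$ have level at most $z_{ij}\le z_{vj}$. Restricting a core rectangle to $U_v$ and to these levels gives a rectangle to which Lemma 1(c) applies, and the landmark it provides belongs to $\Lambda_b(v)$. Each core rectangle thus loses at most $4\gamma$, and $4\gamma D/\eta=\eta$.

### B.3. Loose Nodes

Let $B_\Lambda$ be the set of batches that have label $\Lambda$ at some node. Let $P_\Lambda$ be the set of atoms lying in $Z_b\cup Y_b$ for at least $\mu$ batches $b\in B_\Lambda$; these are the *popular* atoms. By (1) and (2),
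$$a(P_\Lambda)\le2|B_\Lambda|/\mu.\tag{4}$$

A node $v\in T_b$ with label $\Lambda=\Lambda_b(v)$ is *loose* for $b$ if all of the following hold:

(i) $|B_\Lambda|\ge\mu$.

(ii) $Q(v,j,s)\subseteq P_\Lambda$ for every core rectangle $Q(u,j,s)$ of $b$ with $u\preceq v$.

(iii) $\sigma_{vj}(Z_b\setminus P_\Lambda)\le\sigma_{vj}(E\setminus Z_b)/\mu$ for every $j$ active at $v$.

The other nodes of $T_b$ are *tight* for $b$.

LEMMA 3. *Each node is tight for at most $W:=2^K\mu\,(1+d(\mu+2))$ batches.*

Proof: Fix $v$ and one of the at most $2^K$ sets $\Lambda\subseteq\mathcal L_v$. Consider the batches with label $\Lambda$ at $v$. Fewer than $\mu$ of them violate (i).

A violation of (ii) involves a resource $j$ active at $v$. Suppose $\mu$ batches violate it for the same $j$. Their violating rectangles $Q(v,j,s)$ are nested, so the smallest lies in all $\mu$ cores. It is then contained in $P_\Lambda$, a contradiction.

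Now let $V$ be the set of batches violating (iii) for a given $j$. Choose $b\in V$ minimizing $\sigma_{vj}(Z_b\setminus P_\Lambda)$, and call this value $\sigma_0$; it is positive. An unpopular atom lies in $Z_{b'}$ for fewer than $\mu$ batches $b'\in V$. Therefore
$$\frac{|V|\sigma_0}{\mu}\le\sigma_{vj}\Big(\bigcup_{b'\in V}(Z_{b'}\setminus P_\Lambda)\Big)\le\sigma_0+\sigma_{vj}(E\setminus Z_b)<(1+\mu)\sigma_0.$$
Hence $|V|<\mu(1+\mu)$. Summing over conditions, active resources and labels gives the bound. ■

For $i\in S_b$, obtain $I_i$ from $R_i\cap Z_b$ by deleting $U_v\setminus P_{\Lambda_b(v)}$ for every node $v\succeq i$ that is loose for $b$. For each label, only the lowest such node matters. By (iii), its deletion raises the rent by at most $t_i(Z_b)/\mu$. There are at most $H=\varepsilon\mu$ labels, so Lemma 2 gives
$$t_i(I_i)\le(1+2\varepsilon)\,t_i(Z_b).\tag{5}$$

### B.4. Kept and Released Pieces

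In $T_b$, delete the edge above each loose node, and call the components *pieces*. A piece is *heavy* if the price of the atoms of $Z_b$ at its nodes, plus the rents $t_i(Z_b)$ of its orders, exceeds $\eta$. By (1), batch $b$ has at most $1/\eta$ heavy pieces.

*Mark* the root, the corners of the core rectangles, and the top nodes of heavy pieces. The *skeleton* is the union of the paths from marked nodes to the root. We *keep* a piece if it contains a marked node, or the upper end of a skeleton edge whose ends have different labels. The top node of every kept piece is on the skeleton, and the number of kept pieces is at most
$$C_0:=\big(1+(D+1)/\eta\big)\big(1+2K/\eta\big).$$

All other pieces are *released*. The top node of a released piece is loose, and we give the piece that node's label $\Lambda$. Since the piece is not heavy, (3) and (5) imply that each of its orders satisfies
$$a(I_i\setminus Q(\Lambda))\le3\eta,\qquad t_i(I_i)\le2\eta.\tag{6}$$

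Let $Y_b^*$ be the union of $Y_b$ and the sets $I_i$ of orders in kept pieces. For a released piece $\Gamma$ with label $\Lambda$, define its *private atoms* as $V_\Gamma=\big(\bigcup_{i\in\Gamma}I_i\big)\setminus P_\Lambda$, where $i$ ranges over the orders of $\Gamma$.

LEMMA 4. *For each batch $b$, the set $Y_b^*$ and the sets $V_\Gamma$ of its released pieces are pairwise disjoint subsets of $Z_b\cup Y_b$.*

Proof: The top node of $\Gamma$ is loose, so the definition of $I_i$ places all private atoms of $\Gamma$ at nodes of $\Gamma$. The sets $V_\Gamma$ are therefore disjoint from each other.

Suppose $e\in Y_b^*$ lies at a node $u$ of $\Gamma$. Then $e$ belongs to a core rectangle with corner $u_0\preceq u$, or to $I_i$ for a kept order $u_0=i\preceq u$. In both cases $u_0$ lies in a kept piece. The path from $u_0$ to $u$ passes through the top of that piece, so it enters $\Gamma$ from a loose node $v'$ on the skeleton.

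Every edge from $v'$ to the top of $\Gamma$ is a skeleton edge with its upper end in $\Gamma$. Since $\Gamma$ is released, the label is constant along these edges, and so $\Lambda_b(v')=\Lambda$. Condition (ii) at $v'$, or the definition of $I_i$, now gives $e\in P_\Lambda$. Hence $e\notin V_\Gamma$. ■

Define the cost of a batch's kept part, and the cost of a released piece, by
$$c_b=a(Y_b^*)+\sum_{i\in S_b\text{ kept}}t_i(I_i),\qquad\pi_\Gamma=a(V_\Gamma)+\sum_{i\in\Gamma}t_i(I_i).$$
Let $\pi_{b\Lambda}$ be the total cost of $b$'s released pieces with label $\Lambda$, and let $\pi_b=\sum_\Lambda\pi_{b\Lambda}$. Lemma 4, together with (1), (2) and (5), gives
$$c_b+\pi_b\le f(S_b)+3\varepsilon.\tag{7}$$

### B.5. Pooling and Reassignment

The *pool* of $\Lambda$ consists of the orders in released pieces with label $\Lambda$, over all batches. Fix a non-empty pool; by (i), $|B_\Lambda|\ge\mu$. Define the subadditive function
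$$F(X)=\sum_{e\notin Q(\Lambda)}a_e\min\{1,w_e(X)/\theta_e\}.$$
By (6), each order in the pool has $F(\{i\})\le5\eta<\varepsilon$.

We cut the pool into blocks from the leaves up. A leaf in the pool passes its order to its parent. An internal node forms the union $X$ of what it receives. If $F(X)\ge\varepsilon$, it *closes* $X$ as a block and passes nothing; otherwise it passes $X$ up. Anything left at the root forms one last block.

The *size* of a block is $\max\{F(X),\varepsilon\}$, which lies in $[\varepsilon,2\varepsilon)$. At most one block of the pool crosses any node, namely the one containing the set that node passes up.

For a block $X$ closed at $v$, let $I_X=\big(\bigcup_{i\in X}I_i\big)\setminus U_v$. We claim that
$$F(X)\le3d\eta+a(I_X)+\sum_{i\in X}t_i(I_i).\tag{8}$$
An atom outside $U_v$ either lies in $I_X$ or is rented by every order of $X$, so its contribution is covered.

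For the atoms in $U_v$, consider each resource $j$ active at $v$. Choose $i^*\in X$ minimizing $\sigma_{vj}(E\setminus I_i)$. By (6), the atoms in $I_{i^*}$ contribute at most $3\eta$ to $F(X)$. The other atoms of resource $j$ in $U_v$ contribute at most
$$w_j(X)\,\sigma_{vj}(E\setminus I_{i^*})\le\sum_{i\in X}w_{ji}\,\sigma_{vj}(E\setminus I_i),$$
which is the part of the rents paid for that resource in $U_v$. This proves (8).

The sets $I_X$ of different closed blocks are disjoint. Indeed, if $I_X$ contains an atom at node $u$, then $u$ passes up a non-empty subset of $X$. All these sets lie within $P_\Lambda$ and the private atoms of the pool's pieces. Also, $3d\eta=3\varepsilon^2$ is at most $3\varepsilon$ times the size of any block. Summing (8), adding the last block and using (4), we obtain
$$(1-3\varepsilon)\sum_X\operatorname{size}(X)\le\sum_{b\in B_\Lambda}\pi_{b\Lambda}+\frac{2|B_\Lambda|}{\mu}+\varepsilon\le\sum_{b\in B_\Lambda}\Big(\pi_{b\Lambda}+\frac3\mu\Big).$$

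Assign each block of the pool fractionally to the batches $b\in B_\Lambda$, in proportion to $\pi_{b\Lambda}+3/\mu$. Do this for every pool. Batch $b$ has at most $\varepsilon\mu$ labels, so it receives total size at most
$$(\pi_b+3\varepsilon)/(1-3\varepsilon)\le\pi_b+8\varepsilon,$$
where we use $\pi_b\le1+3\varepsilon$ and $\varepsilon\le1/20$. Apply the rounding theorem of Section 2.3 once, to all pools together. Batch $b$ then receives whole blocks of total size at most $\pi_b+10\varepsilon$, and hence at most $2/\varepsilon$ blocks.

Let $S'_b$ consist of these blocks and the orders of $b$'s kept pieces. The orders of each kept piece, if there are any, form one block. We now verify the three properties.

**Property (a).** The atoms of $Y_b^*$ cost at most $a(Y_b^*)$. This set contains $I_i$ for every kept order and $Q(\Lambda)$ for every label of $b$. By subadditivity, the other atoms cost at most the rents of the kept orders plus the sizes of the received blocks. By (7),
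$$f(S'_b)\le c_b+\pi_b+10\varepsilon\le f(S_b)+13\varepsilon.$$

**Property (b).** Each new batch has at most $C_0+2/\varepsilon$ blocks.

**Property (c).** By Lemma 3, at most $W$ pieces contain the edge above $v$. A kept piece whose orders cross $v$ is one of these.

Consider a pool that crosses $v$ but has none of these pieces. It has a piece with top node in the subtree of $v$ and a piece with top node outside it. The path between those two nodes contains $v$, so Lemma 1(b) gives $\Lambda\subseteq\mathcal L_v$. There are at most $2^K$ such pools. Each pool contributes at most one crossing block, so at most $W+2^K$ blocks cross $v$.

Taking $C=\max\{C_0+2/\varepsilon,\ W+2^K\}$ proves Theorem 2. ■

## Appendix C: The Dynamic Program

We prove Theorem 3. Replace each $f_k$ by the function $\hat f_k$ of Proposition 2. In a feasible packing, every batch of kind $k$ then costs at most $\min\{1,L_k+\varepsilon\}$.

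Apply Theorem 2 to each kind separately, which preserves eligibility. We obtain a *structured packing*, in which each batch costs at most $L_k+14\varepsilon$ and has at most $C$ blocks, and each node is crossed by at most $\kappa C$ blocks.

### C.1. States and Transitions

For each kind, let $G_{vj}=\sum_{u\succeq v}g_{uj}$, using the costs of $\hat f_k$; we omit $k$ from this notation. Apply Proposition 3 on the intervals $\{x\in[0,w_j(N_v)]:G_{vj}(x)\le2\}$ with two steps:
$$\gamma_1=\frac{\varepsilon}{2C(3d+1)}\quad\text{(coarse)},\qquad\gamma_2=\frac{\gamma_1}{n}\quad\text{(fine)}.$$
The grid of an inactive resource is $\{0\}$.

A *record* $(k,x,y)$ at $v$ stands for a non-empty partial batch $A\subseteq N_v$ of kind $k$. It holds load estimates $x_j$ and a cost estimate $y$. A leaf $i$ creates the record $(k,(w_{ji})_j,\hat f_k(\{i\}))$ for any one kind $k$ for which $i$ is eligible.

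At an internal node $v$, each record of a child is either passed up or merged with one record of the same kind from the other child. Merging $(k,x,y)$ and $(k,x',y')$ gives loads $x+x'$ and cost
$$y+y'-\sum_j\big[G_{vj}(x_j)+G_{vj}(x'_j)-G_{vj}(x_j+x'_j)\big].\tag{9}$$
At every node, each resulting record is then made either coarse or fine. Its loads are rounded down to the corresponding grids, and its cost is rounded up to a multiple of the corresponding step. We disallow any choice that produces a cost above two.

Formula (9) is exact for true loads and costs. By concavity, each bracket is non-decreasing in $x_j$ and $x_j'$. By induction, every record therefore satisfies
$$x_j\le w_j(A),\qquad y\ge\hat f_k(A).\tag{10}$$
In particular, $y\le2$ ensures that the loads lie in the intervals on which the grids are defined.

A *state* at $v$ is the multiset of records of a partition of $N_v$, with at most $\kappa C$ fine records. At each node there are a constant number of possible coarse records and polynomially many fine ones. Hence there are polynomially many states, each with a constant number of distinct records.

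A transition specifies how many records of each sort are merged, passed up and rounded in each way. All transitions can thus be enumerated in polynomial time. We compute all reachable states and store one partial packing for each.

We accept a root state if it has at most $n_k$ records of each kind $k$, all with $y\le L_k+16\varepsilon$. By (10) and Proposition 2, its batches satisfy
$$f_k(S)\le(1+\varepsilon)^3(L_k+16\varepsilon)\le L_k+22\varepsilon.$$

### C.2. A Structured Packing Is Accepted

Follow a structured packing up the hierarchy. Make the record of batch $S$ fine at $v$ if one of its blocks crosses $v$, and coarse otherwise. This respects the bound on fine records.

Let $A_v=S\cap N_v$ and $G^+_{vj}=G_{vj}-g_{vj}$. Define the *excess* of the record $(k,x,y)$ at $v$ as
$$\Delta=\Big[y-\sum_jG^+_{vj}(x_j)\Big]-\Big[\hat f_k(A_v)-\sum_jG^+_{vj}(w_j(A_v))\Big].$$
By (10), $y\le\hat f_k(A_v)+\Delta$.

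Before rounding, the excess at a leaf is zero. By (9), the excess at an internal node before rounding equals the sum of the children's excesses plus
$$\sum_j\big[g_{vj}(x_j)-g_{vj}(w_j(A_v))\big]\le0.$$
A rounding with step $\gamma$ adds at most $(3d+1)\gamma$ to the excess. This follows from Proposition 3(b), because $G^+_{vj}$ has smaller increments than $G_{vj}$.

There are fewer than $2n$ fine roundings, so they add at most $\varepsilon$. At a coarse node, $A_v$ is a union of blocks. These sets form a laminar family on at most $C$ blocks, so fewer than $2C$ of them are distinct and non-empty.

The nodes sharing one such set form a path, all of whose nodes are coarse. Along this path the cost is rounded only once. By Proposition 3(a), the successive roundings of the loads equal a single rounding at the last node. The path, or any initial part of it, therefore has the effect of one coarse rounding. Coarse roundings thus add at most $2C(3d+1)\gamma_1=\varepsilon$.

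Consequently $y\le\hat f_k(S)+2\varepsilon\le L_k+16\varepsilon<2$ at every node. No choice is disallowed, and the root state is accepted. ■

## Appendix D: Proof of the Dichotomy

The bounded-treewidth case of Theorem 4 follows from Proposition 1 and Theorem 1. A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour 1986), so it remains to prove hardness for planar graphs.

We reduce from planar three-dimensional matching. An instance has $3q$ elements and $p$ triples with a planar incidence graph, and asks for $q$ disjoint triples. The problem is NP-complete even if each element $x$ lies in $c_x\in\{2,3\}$ triples (Dyer and Frieze 1986).

Subdivide each edge of the incidence graph by a *relay* vertex, and call the resulting $6p$ edges *ordinary*. Elements have setup time 4, triples 3, and relays 2. Attach a pendant edge to each relay, ending in a new vertex of setup time 3. Attach a pendant edge to each element $x$, ending in a new vertex of setup time $7-2c_x$. The graph is planar. Provide one vehicle per pendant edge and $q$ further vehicles, and set all release times to zero.

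Suppose a matching exists. Give each further vehicle the three edges at a chosen triple. The vehicle of a relay takes the edge toward the element if the relay's triple is chosen, and the edge toward the triple otherwise. The vehicle of element $x$ takes the remaining $c_x-1$ ordinary edges at $x$. Every batch takes at most 9.

Conversely, suppose the makespan is at most 9. By subadditivity we may assume that each vehicle has one batch. Pendant edges are vertex-disjoint and take at least 5 each, so they lie on different vehicles. An ordinary edge with two new ends adds at least 5. It follows that:

- A relay's vehicle has 4 spare time units. It takes at most one ordinary edge, which must be at that relay.
- The vehicle of element $x$ has $2(c_x-1)\le4$ spare units. It takes at most $c_x-1$ ordinary edges, all at $x$.
- Any other vehicle takes at most three ordinary edges. If it takes three, they are the edges at one triple, since three ordinary edges touch at least four vertices and not all of these are relays.

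These bounds sum to $3p+(3p-3q)+3q=6p$, so all hold with equality. The further vehicles thus select $q$ distinct triples, and the relays of these triples must take their edges toward the elements. Each element's vehicle leaves only one such edge, so the selected triples are disjoint.

The optimal makespan is therefore at most 9 if a matching exists, and at least 10 otherwise. ■
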